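# Tight Approximation of Multi-Application Allocation in Shared Sensor Networks with Bounded Interference

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A shared sensor network must decide which applications run on which nodes, so as to maximize the Quality of Monitoring (QoM) within its memory and bandwidth. For monotone submodular QoM, Xu, Saifullah, Chen, Lu and Bhattacharya gave a $(1/3-\eta)$-approximation. A network of $n$ nodes has $2n$ knapsack constraints, so the time bound of their algorithm is exponential in $n$. The same is true of the general $(1-1/e-\eta)$-approximations for several knapsack constraints.

This paper determines the best ratio attainable in polynomial time when QoM is monotone submodular and each node has a bounded number of interferers. (1) We give a randomized algorithm with expected ratio $\frac{e-1}{2e-1}-\eta\approx0.387-\eta$ for any number of nodes and applications. For a fixed number of nodes, its ratio is $1-\eta$. (2) We prove that any larger constant than $\frac{e-1}{2e-1}$ is NP-hard to achieve, even with three interferers per node. (3) We obtain $1-1/e-\eta$ if the channel capacity may be exceeded by a factor $1+\eta$, or if each bandwidth demand is a sufficiently small constant fraction of the capacity.

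**Categories and Subject Descriptors:** G.1.6 [Numerical Analysis]: Optimization; C.2.1 [Computer-Communication Networks]: Network Architecture and Design

**General Terms:** Algorithms, Theory

**Keywords:** Shared Sensor Network, Submodular Optimization, Hardness of Approximation

## 1. INTRODUCTION

A single wireless sensor network often serves several applications, such as climate control, security and energy metering in one building. These applications compete for the memory of each node. They also compete for the radio channel, because every reading is relayed to a base station and disturbs other nodes along the way.

Xu et al. [21] formulated the resulting allocation problem, called $P_1$, as the maximization of a weighted sum of QoM functions. Their main result (Theorem 3 of [21]) is that a fractional relaxation greedy (FRG) algorithm achieves ratio $1/3-\eta$ when these functions are monotone and submodular. The algorithm of Kulik, Shachnai and Tamir [14] achieves $1-1/e-\eta$.

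Both algorithms treat the number $k$ of knapsack constraints as a constant. In $P_1$, however, $k=2n$. The exponent in the time bound is $\Theta(n^5/\eta^3)$ for FRG and at least linear in $n$ for [14]. Thus neither result says what can be achieved in polynomial time as the network grows.

We answer this question for monotone submodular QoM in networks where each node has at most $\Delta$ interferers. For fixed $\Delta$ and $\eta>0$, our results are as follows.

1) We give a randomized polynomial-time algorithm that always returns a feasible allocation and has expected ratio $\frac{e-1}{2e-1}-\eta$ (Theorem 1). For fixed $n$, the case in which the earlier algorithms are polynomial, its first step alone gives ratio $1-\eta$.

2) We show that the constant $\frac{e-1}{2e-1}$ is optimal for every $\Delta\ge3$, unless NP $=$ RP (Theorem 3). For submodular variance reduction objectives in particular, we rule out every ratio above $1/2$. Hence $1-1/e$ is not attainable for $P_1$ in polynomial time.

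3) We recover the expected ratio $1-1/e-\eta$ in polynomial time if the capacity may be exceeded by a factor $1+\eta$. No excess is needed if each bandwidth demand is below a fraction of the capacity that depends only on $\Delta$ and $\eta$ (Theorem 2).

The approximation guarantees hold on every network, and only the running time depends on the interference. The time is also polynomial for arbitrarily dense networks with disk-shaped interference and bounded routing depth. Without some restriction on interference, every constant ratio is NP-hard (Theorem 4).

## 2. RELATED WORK

### 2.1 Resource Allocation

UMADE [4] is a system that deploys applications according to QoM. Xu et al. [21] introduced the model used here, and theirs is the closest earlier work. Wu et al. [20] gave a distributed game-theoretic algorithm for a different, localized formulation. Delgado et al. [8] studied mathematical programming models for virtual sensor networks. We know of no earlier tight polynomial-time bound for $P_1$ when $n$ is part of the input.

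### 2.2 Submodular Optimization

**DEFINITION 1.** *A set function $f$ is monotone if $f(A)\le f(B)$ whenever $A\subseteq B$. It is submodular if $f(A\cup\{a\})-f(A)\ge f(B\cup\{a\})-f(B)$ whenever $A\subseteq B$ and $a\notin B$.*

For a fixed number $k$ of knapsack constraints, the ratio $1-1/e-\eta$ of [14] is essentially optimal [11]. It extends to additional matroid and covering constraints [6, 17]. Under Gap-ETH, the exponent of any constant-factor algorithm must grow with $k$ [9].

For unbounded $k$, the ratio $1-1/e-\eta$ is known when every demand is an $O(\eta^2/\log k)$ fraction of its capacity [2, 6]. A ratio $\Omega(1/s)$ is known when each element occurs in at most $s$ constraints [3]. Neither condition holds in $P_1$. One application can fill the memory of a node, and its data occurs in a constraint at every hop of its route.

Our algorithm uses several established ideas.

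- Taking the better of a heavy and a light solution comes from Lee et al. [15] and is also used by FRG. We classify nodes instead of single assignments.
- On heavy nodes we use the multiple-choice knapsack scheme of Patt-Shamir and Rawitz [18], which builds on Frieze and Clarke [13].
- On light nodes we combine configuration programs [12] with continuous greedy [5].
- Set systems of low complexity were used to round packing problems by Ene, Har-Peled and Raichel [10].

What we add is an analysis of the bandwidth constraints that makes the heavy/light threshold independent of $n$, and a reduction showing that the resulting ratio is optimal.

## 3. PROBLEM FORMULATION

There are $p$ applications and a set $V$ of $n$ nodes, which form a rooted routing tree. The *route* $\pi(v)$ consists of $v$ and all its ancestors. The set $I_j\subseteq V\setminus\{j\}$ contains the nodes that interfere with $j$. The root sends no data, so we omit it from every $I_j$. Let $\Delta=\max_j|I_j|$.

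An *item* $a=(t,v)$ places application $t$ on node $v$. It needs memory $m_a\ge0$ and bandwidth $b_a\ge0$. An *allocation* $S$ is a set of items. We write $S_v$ for its items at node $v$, and $m(S)$ and $b(S)$ for its total demands. Its value is

$$f(S)=\sum_{t=1}^p w_t\,Q_t(\{v:(t,v)\in S\}),$$

where $w_t>0$ and each $Q_t$ is given by a value oracle, with $Q_t(\emptyset)=0$.

As in the main theorem of [21], we assume that each $Q_t$ is monotone and submodular. Then $f$ is monotone, submodular and subadditive. The motivating example is variance reduction for a kernel matrix $\mathcal K$:

$$Q(A)=\operatorname{tr}(\mathcal K_{AA})+\operatorname{tr}(\mathcal K_{\bar AA}\mathcal K_{AA}^{-1}\mathcal K_{A\bar A}).\tag{1}$$

Variance reduction is not submodular for every kernel [7], so submodularity is a hypothesis here.

The bandwidth constraint of [21] at node $j$ adds the data produced at $j$, the data received from its children, and the data sent by the nodes of $I_j$. Data produced at $v$ is therefore counted

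$$\alpha_{j,v}=|\pi(v)\cap(I_j\cup\{j\})|$$

times. With memory limits $M_j$ and the uniform channel capacity $C>0$ of [21], the problem is

$$(P_1):\quad\text{maximize } f(S)\quad\text{subject to}\quad m(S_j)\le M_j,\quad B_j(S):=\sum_v\alpha_{j,v}\,b(S_v)\le C\quad\forall j\in V.$$

We denote the optimal value by $\mathbf{Opt}$ and put $\gamma=1-1/e$. Note that $\frac{\gamma}{1+\gamma}=\frac{e-1}{2e-1}$.

## 4. THEORETICAL PROPERTIES

### 4.1 Structure of the Bandwidth Constraints

Every route contains the root, so

$$b(S)\le B_{\rm root}(S).\tag{2}$$

Two parameters describe the other constraints.

**DEFINITION 2.** *The multiplicity of a network is $\kappa=\max_{j,v}\alpha_{j,v}$. Its level sets are $L_{j,l}=\{v:\alpha_{j,v}\ge l\}$ for $j\in V$ and $1\le l\le\kappa$, and $\mathcal L$ is the family of these sets. Its dimension $d$ is the larger of $1$ and the VC dimension of $\mathcal L$.*

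Recall that the VC dimension is the largest size of a *shattered* set, that is, a set $W$ all of whose subsets have the form $W\cap L$ with $L\in\mathcal L$. Observe that $V=L_{{\rm root},1}\in\mathcal L$ and

$$\alpha_{j,v}=\sum_{l=1}^{\kappa}\mathbf 1[v\in L_{j,l}].\tag{3}$$

In a *disk network*, the nodes lie in the plane and each non-root node $u$ has a disk. If $u$ is neither $j$ nor a child of $j$, then $u\in I_j$ exactly when this disk contains $j$.

**LEMMA 1.**

*(a) Every network has $\kappa\le\Delta+1$, $d\le2\Delta+2$ and $d=O(\log 2n)$.*

*(b) A disk network whose routes have at most $\Lambda\ge2$ nodes has $\kappa\le\Lambda$ and $d=O(\log\Lambda)$.*

*(c) If routes are minimum-hop paths in an undirected communication graph, and interference reaches at most $r$ hops, then $\kappa\le2r+1$.*

PROOF. (a) The bound on $\kappa$ is immediate. If $v\in L_{j,l}$, the first node $u$ of $I_j\cup\{j\}$ on the route of $v$ has $\alpha_{j,u}=\alpha_{j,v}$. Hence $L_{j,l}$ is the union of the subtrees rooted at those $u\in I_j\cup\{j\}$ with $\alpha_{j,u}\ge l$.

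Subtrees are intervals in depth-first order. A union of $s$ intervals cannot select exactly the odd-numbered points among $2s+1$ ordered points. Taking $s=\Delta+1$ gives $d\le2\Delta+2$. The last bound follows from $|\mathcal L|\le n\kappa\le n^2$.

(b) Clearly $\alpha_{j,v}\le|\pi(v)|\le\Lambda$. Let $W$ be a shattered set of size $s$, and let $P$ be the union of its routes, so $|P|\le s\Lambda$.

If $j\notin P$, no child of $j$ is in $P$. The vector $(\alpha_{j,v})_{v\in W}$ then depends only on which disks of nodes in $P$ contain $j$. An arrangement of $|P|$ circles has $O(|P|^2)$ vertices, edges and faces, so there are $O(|P|^2)$ such vectors. The nodes $j\in P$ contribute at most $|P|$ more.

Each vector gives at most $\Lambda$ subsets of $W$. Thus $2^s=O(s^2\Lambda^3)$, and $s=O(\log\Lambda)$.

(c) Two nodes of $I_j\cup\{j\}$ are at most $2r$ hops apart. On a shortest path they are therefore at most $2r$ positions apart. □

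### 4.2 Uniform Concentration

A union bound over the $n$ bandwidth constraints would require node loads of order $C/\log n$. We avoid it by using a standard consequence of Dudley's inequality and the covering bound for VC classes [19, Sections 8.1 and 8.3].

**FACT 1.** *There is an absolute constant $c_0\ge1$ with the following property. Let $\mathcal A$ be a family of subsets of $\{1,\dots,s\}$ of VC dimension at most $d$, where $d\ge1$. For every $\lambda\in\mathbb R^s$ and independent uniform signs $\sigma_i$,*

$$\mathbb E\max_{A\in\mathcal A}\Big|\sum_{i\in A}\sigma_i\lambda_i\Big|\le c_0\sqrt d\,\|\lambda\|_2 .$$

**LEMMA 2.** *Let $v_1,\dots,v_s$ be nodes, with repetitions allowed. Let $\lambda_1,\dots,\lambda_s\in[0,\delta]$ be independent, with $\sum_i\mathbb E\lambda_i\le1$. Then*

$$Z=\max_{L\in\mathcal L}\Big|\sum_{i:v_i\in L}(\lambda_i-\mathbb E\lambda_i)\Big|\quad\text{satisfies}\quad\mathbb EZ\le2c_0\sqrt{d\delta}.$$

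PROOF. The sets $\{i:v_i\in L\}$ have VC dimension at most $d$, since shattered indices correspond to distinct shattered nodes. Let $\lambda'$ be an independent copy of $\lambda$. By Jensen's inequality and the symmetry of $\lambda_i-\lambda_i'$,

$$\mathbb EZ\le\mathbb E\max_L\Big|\sum_{i:v_i\in L}\sigma_i(\lambda_i-\lambda'_i)\Big|\le2\,\mathbb E\max_L\Big|\sum_{i:v_i\in L}\sigma_i\lambda_i\Big|\le2c_0\sqrt d\;\mathbb E\|\lambda\|_2 .$$

Finally, $(\mathbb E\|\lambda\|_2)^2\le\sum_i\mathbb E\lambda_i^2\le\delta$. □

## 5. OPTIMIZATION ALGORITHM

### 5.1 Basic definitions

Scale the bandwidths so that $C=1$, and discard the items that are infeasible on their own. Let $N\le np$ be the number of remaining items, and let $f^*\le\mathbf{Opt}$ be the largest value of a single one. We may assume $N\ge1$ and $f^*>0$.

Given $\eta\in(0,1)$, set

$$\epsilon=\frac1{\lceil9/\eta\rceil},\qquad h=\left\lceil\frac{(18c_0)^2\,d\,\kappa^4}{\epsilon^4}\right\rceil,\qquad\bar h=\min\{h,n\}.$$

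The dimension $d\le\bar h$ can be found by exhaustive search in time $n^{O(d)}$.

Round each $b_a$ down to a multiple $\tilde b_a$ of $\theta=\epsilon/(\kappa N)$, and define $\tilde B_j$ from $\tilde b$. For every allocation $S$,

$$\tilde B_j(S)\le B_j(S)\le\tilde B_j(S)+\epsilon.\tag{4}$$

We call $\tilde b(S)$ the *load* of $S$. Fix an optimal allocation $O$. A node $v$ is *heavy* if $\tilde b(O_v)>1/h$, and *light* otherwise. By (2), there are at most $\bar h$ heavy nodes.

Our **configuration relaxation greedy (CRG)** algorithm has three steps.

**Step 1.** For each set of $\bar h$ nodes, find a nearly optimal allocation on that set.

**Step 2.** Solve a relaxed problem in which each node chooses a distribution over sets of items of small load.

**Step 3.** Sample from these distributions. Return the best allocation found in Steps 1 and 3.

### 5.2 Step 1: Allocating on heavy nodes

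A heavy node may host many applications, so we cannot enumerate its items. However, on few nodes the problem is a multiple-choice knapsack problem, and the method of [13, 18] applies.

**LEMMA 3.** *Let $H$ be a nonempty set of nodes, and let $\mathbf{Opt}_H$ be the best value of a feasible allocation that uses only $H$. A feasible allocation of value at least $(1-\epsilon)\mathbf{Opt}_H$ can be found deterministically in time $(p2^{|H|})^{O(|H|/\epsilon)}$ times a polynomial in the input size.*

PROOF. Each application $t$ must choose one *option* $A\subseteq H$, with profit $w_tQ_t(A)$. Let $s=2|H|/\epsilon$. If $p\le s$, try all choices.

Otherwise, enumerate all sets of $s$ applications together with their options. For each such guess, let $\tau$ be the least guessed profit. Allow the other applications only options of profit at most $\tau$, which include $\emptyset$. Solve the linear program that maximizes profit over variables $z_{t,A}\ge0$, subject to $\sum_Az_{t,A}=1$ and the resource constraints left by the guess. Skip the guess if this program is infeasible.

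Now replace the resource constraints by $2|H|$ equalities. They fix the memory used and the bandwidth produced at each node of $H$ to their values in the solution found. These equalities imply all the resource constraints, and the optimal value is unchanged.

An optimal vertex of the new program has at most $(p-s)+2|H|$ nonzero variables. Hence at most $2|H|$ applications are fractional. Giving them the option $\emptyset$ preserves feasibility and loses at most $2|H|\tau$.

One guess consists of the $s$ most profitable applications of a best allocation on $H$. For it, the guessed profit plus the value of the program is at least $\mathbf{Opt}_H$, and $\tau\le\mathbf{Opt}_H/s$. The loss is then at most $\epsilon\,\mathbf{Opt}_H$. □

For fixed $n$, taking $H=V$ gives a polynomial-time approximation scheme. This does not require submodularity.

### 5.3 Step 2: Solving a relaxed problem

We describe Steps 2 and 3 with the option of reserving bandwidth for some nodes. CRG reserves nothing, and the option is needed only for Theorem 2.

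A *reservation* consists of a set $H\subseteq V$ and multiples $\beta_v\in[0,1]$ of $\theta$ for $v\in H$, such that

$$r_j:=1-\sum_{v\in H}\alpha_{j,v}\beta_v\ge0\quad\text{for all }j.$$

A *configuration* of node $v$ is a set $X_v$ of items at $v$ with $m(X_v)\le M_v$. Its load must be at most $\beta_v$ if $v\in H$, and at most $1/h$ otherwise. A *plan* gives each node a distribution over its configurations, such that

$$\sum_{v\notin H}\alpha_{j,v}\,\mathbb E\,\tilde b(X_v)\le r_j\quad\text{for all }j.\tag{5}$$

The *vector* $y\in[0,1]^N$ of a plan lists the probability of each item. A mixture of plans is again a plan. A feasible allocation $Y$ is *compatible* with the reservation if the deterministic choice $X_v=Y_v$ is a plan.

**LEMMA 4.** *Given item weights in $\{0,1,\dots,K\}$, a plan of maximum expected weight can be found in time polynomial in $K$, $1/\epsilon$ and the input size.*

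PROOF. A configuration has one of at most $1/\theta+1$ loads. At each node, run the knapsack dynamic program that stores the least memory for each prefix of the items, each exact load and each exact weight. This gives a configuration of maximum weight for every attainable load.

Replacing a configuration by the best one of the same load does not affect (5). It therefore suffices to optimize over distributions on these configurations, which is a linear program of polynomial size. □

Let $R(x)$ contain each item $a$ independently with probability $x_a$, and let $F(x)=\mathbb Ef(R(x))$. We apply continuous greedy [5]. Put $K=4N/\epsilon$ and $T=2N^2/\epsilon$, start with $x=0$, and repeat the following $T$ times.

1. For each item $a$, estimate $g_a=\mathbb E[f(R(x)\cup\{a\})-f(R(x))]$ by the mean of $K^2$ samples. Round the estimate down to a multiple $\hat g_a$ of $f^*/K$.
2. By Lemma 4, find a plan whose vector $y$ maximizes $\hat g\cdot y$.
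3. Replace $x$ by $x+y/T$.

The output is the uniform mixture of the $T$ plans. Its vector is the final $x$.

**LEMMA 5.** *For every compatible allocation $Y$, the final vector satisfies $\mathbb EF(x)\ge\gamma f(Y)-\epsilon f^*$.*

PROOF. Consider one iteration. Each sample lies in $[0,f^*]$, so the sample mean has standard deviation at most $f^*/K$. Including the rounding,

$$\mathbb E\|\hat g-g\|_1\le2Nf^*/K=\epsilon f^*/2.$$

Submodularity and monotonicity give $g\cdot\mathbf 1_Y\ge f(Y)-F(x)$. Since $\hat g\cdot y\ge\hat g\cdot\mathbf 1_Y$ and $\|y-\mathbf 1_Y\|_\infty\le1$,

$$g\cdot y\ge f(Y)-F(x)-\|\hat g-g\|_1 .$$

Let $R'$ be an independent sample of $R(y/T)$. The set $R(x)\cup R'$ contains each item $a$ independently with probability at most $x_a+y_a/T$. Also, $\Pr[R'=\{a\}]\ge(y_a/T)(1-N/T)$. By monotonicity and $g\cdot y\le Nf^*$,

$$F(x+y/T)-F(x)\ge\frac{1-N/T}{T}\,g\cdot y\ge\frac{g\cdot y-\epsilon f^*/2}{T}.$$

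Let $\phi_i$ be the expectation of $F(x)$ after $i$ iterations, and let $D=f(Y)-\epsilon f^*$. The three inequalities give $\phi_{i+1}\ge\phi_i+(D-\phi_i)/T$, with $\phi_0=0$. If $D\ge0$, then $\phi_T\ge(1-(1-1/T)^T)D\ge\gamma D$. If $D<0$, the claim follows from $\phi_T\ge0$. □

### 5.4 Step 3: Rounding back to a solution

Each node independently draws a configuration from the plan, and replaces it by $\emptyset$ with probability $2\epsilon$. Let $X$ be the resulting allocation, and let $X'$ be its part on the nodes outside $H$. If

$$\tilde B_j(X')\le(1-2\epsilon)r_j+\epsilon\quad\text{for all }j,\tag{6}$$

output $S=X$. Otherwise, output $S=X\setminus X'$.

Failure of this test may be correlated with high value, so we bound the lost value directly.

**LEMMA 6.** *Let $W_1,\dots,W_s$ be independent random sets of items, where $W_i$ lies at a fixed node $v_i$ and has load at most $1/h$. Suppose that their union $W$ always satisfies the memory constraints, that the sets are always disjoint, and that $\mathbb E\,\tilde b(W)\le1$. Let $\mathcal B$ be the event that $\tilde B_j(W)>\mathbb E\tilde B_j(W)+\epsilon$ for some $j$. Then*

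$$\mathbb E[f(W)\mathbf 1_{\mathcal B}]\le\epsilon\,\mathbf{Opt}.$$

PROOF. Define $Z$ as in Lemma 2, with $\lambda_i=\tilde b(W_i)$ and $\delta=1/h$. By (3), each $\tilde B_j(W)$ is within $\kappa Z$ of its mean. So $\mathcal B$ implies $\kappa Z/\epsilon>1$. Since $V\in\mathcal L$, we also have $\tilde b(W)\le1+Z$.

Collect the sets $W_i$ into groups, closing a group as soon as its load exceeds $1/(4\kappa)$. There are at most $1+4\kappa\tilde b(W)$ groups. Since $h\ge4\kappa$, each group has load at most $1/(2\kappa)$. By (4), it uses bandwidth at most $1/2+\epsilon\le1$ at every node, so it is feasible. Subadditivity now gives

$$f(W)\le(1+4\kappa+4\kappa Z)\,\mathbf{Opt}.$$

On $\mathcal B$, the factor on the right is at most $5\kappa\cdot\kappa Z/\epsilon+4\kappa Z\le9\kappa^2Z/\epsilon$. By Lemma 2 and the choice of $h$,

$$\mathbb E[f(W)\mathbf 1_{\mathcal B}]\le\frac{18c_0\kappa^2}{\epsilon}\sqrt{d/h}\;\mathbf{Opt}\le\epsilon\,\mathbf{Opt}.\qquad\square$$

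**LEMMA 7.** *The output $S$ of Steps 2 and 3 always satisfies the memory constraints and $B_j(S)\le1+2\epsilon(1-r_j)$ for all $j$. In particular, it is feasible if $H=\emptyset$. For every compatible allocation $Y$,*

$$\mathbb Ef(S)\ge\gamma f(Y)-4\epsilon\,\mathbf{Opt}.$$

PROOF. Each node receives one configuration, so the memory constraints hold. Whether or not (6) holds,

$$\tilde B_j(S)\le(1-r_j)+(1-2\epsilon)r_j+\epsilon .$$

Together with (4), this gives the bandwidth bound.

Condition on the plan, and let $x$ be its vector. Items at the same node may be correlated. However, the items of any one application lie at different nodes and are independent. Since $f$ is a sum over applications,

$$\mathbb Ef(X)=F((1-2\epsilon)x)\ge(1-2\epsilon)F(x).$$

The inequality holds because $F(0)=0$ and $F$ is concave along nonnegative directions [5].

By (5), $\mathbb E\tilde B_j(X')\le(1-2\epsilon)r_j$ for all $j$. The constraint at the root gives $\mathbb E\,\tilde b(X')\le1$. Hence Lemma 6 applies to the sets $X_v$ with $v\notin H$, and failure of (6) implies $\mathcal B$. By subadditivity, $f(S)\ge f(X)-f(X')\mathbf 1_{\mathcal B}$.

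Averaging over the plan and using Lemma 5,

$$\mathbb Ef(S)\ge(1-2\epsilon)(\gamma f(Y)-\epsilon f^*)-\epsilon\,\mathbf{Opt}\ge\gamma f(Y)-4\epsilon\,\mathbf{Opt}.\qquad\square$$

We now combine the heavy and light nodes.

**THEOREM 1.** *For monotone submodular QoM functions, CRG returns a feasible solution of $P_1$ with expected value at least*

$$\Big(\frac{e-1}{2e-1}-\eta\Big)\mathbf{Opt}.$$

*Its running time is $(np2^{\bar h})^{O(\bar h/\eta)}$ times a polynomial in the input size, where $\bar h=\min\{n,O(d\kappa^4/\eta^4)\}$. For fixed $\eta$, the time is polynomial whenever $\kappa$ and $d$ are bounded. This includes networks with bounded $\Delta$ and disk networks of bounded depth.*

PROOF. Split $O$ into its parts $O^{\rm hv}$ and $O^{\rm lt}$ on heavy and light nodes. Some set examined in Step 1 contains all heavy nodes. By Lemma 3, Step 1 finds a feasible $S_1$ with

$$f(S_1)\ge f(O^{\rm hv})-\epsilon\,\mathbf{Opt}.$$

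The allocation $O^{\rm lt}$ is compatible with the empty reservation. By Lemma 7, Step 3 gives a feasible $S_3$ with

$$\mathbb Ef(S_3)\ge\gamma f(O^{\rm lt})-4\epsilon\,\mathbf{Opt}.$$

Since $f(O^{\rm hv})+f(O^{\rm lt})\ge\mathbf{Opt}$,

$$\mathbb E\max\{f(S_1),f(S_3)\}\ge\frac{\gamma f(S_1)+\mathbb Ef(S_3)}{1+\gamma}\ge\Big(\frac{\gamma}{1+\gamma}-4\epsilon\Big)\mathbf{Opt}.$$

Step 1 applies Lemma 3 to at most $n^{\bar h}$ sets. Steps 2 and 3 take time polynomial in the input size and $1/\epsilon$. The last assertion follows from Lemma 1. □

If only $\kappa$ is bounded, as in Lemma 1(c) with fixed $r$, then $d=O(\log n)$. The running time is then quasi-polynomial for fixed $\eta$.

With a little slack in the channel, heavy and light nodes can be used together.

**THEOREM 2.** *For monotone submodular QoM functions, expected value at least $(1-1/e-\eta)\mathbf{Opt}$ can be achieved within the time bound of Theorem 1:*

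*(a) by an allocation that satisfies the memory constraints and has $B_j\le(1+\eta)C$ for all $j$;*

*(b) by a feasible allocation, provided that every item has $b_a\le C/h$.*

PROOF. (a) Run Steps 2 and 3 for every reservation with $|H|\le\bar h$, and return the best output. There are $(np/\epsilon)^{O(\bar h)}$ such reservations. One of them consists of the heavy nodes with $\beta_v=\tilde b(O_v)$, and $O$ is compatible with it. By Lemma 7, the result has $B_j\le1+2\epsilon$ for all $j$ and expected value at least $(\gamma-4\epsilon)\mathbf{Opt}$.

(b) Let $W$ keep each item of $O$ independently with probability $1-4\epsilon$. Then $\mathbb Ef(W)\ge(1-4\epsilon)\mathbf{Opt}$ and $\mathbb E\tilde B_j(W)\le1-4\epsilon$. Apply Lemma 6 with one set $W_i$ for each item of $O$. Outside $\mathcal B$, inequality (4) gives $B_j(W)\le1-2\epsilon$ for all $j$.

Hence the instance with capacity $1-2\epsilon$ has optimum at least $(1-5\epsilon)\mathbf{Opt}$. Run the algorithm of (a) on that instance. Its output has $B_j\le(1+2\epsilon)(1-2\epsilon)\le1$, and its expected value is at least

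$$(\gamma-4\epsilon)(1-5\epsilon)\mathbf{Opt}\ge(\gamma-9\epsilon)\mathbf{Opt}.\qquad\square$$

## 6. EVALUATION

Our evaluation is analytical: we compare CRG with the best guarantee available to any efficient algorithm. We report no experiments. We use three known hardness results.

**FACT 2** (Feige [11]). *Fix $\xi>0$. Given sets $D_1,\dots,D_\ell\subseteq\Omega$ and an integer $r$, it is NP-hard to distinguish the case that some $r$ sets cover $\Omega$ (YES) from the case that no $r$ sets cover more than $(\gamma+\xi)|\Omega|$ points (NO).*

**FACT 3** (Zuckerman [22]). *Given a graph with $\nu$ vertices, it is NP-hard to distinguish independence number at least $\nu^{2/3}$ (YES) from independence number at most $\nu^{1/3}$ (NO).*

**FACT 4** (Lin [16]). *For each constant $c>1$, it is W[1]-hard, with parameter $k$, to distinguish clique number at least $k$ from clique number less than $k/c$.*

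The $i$-th lexicographic power of a graph raises both its size and its independence number to the power $i$. In Fact 3 we may therefore require $\nu$ to exceed any polynomially bounded quantity.

Our NP-hardness results also exclude guarantees in expectation unless NP $=$ RP, because an algorithm can be repeated and its output checked.

### 6.1 Optimality of the Approximation Bound

CRG never combines its heavy and light solutions. The next construction shows that combining them can be as hard as finding a large independent set.

**LEMMA 8.** *Given a graph with vertex set $U$ and an integer $R\ge1$, one can construct in polynomial time a network with symmetric interference, $\Delta\le3$ and two applications. Its nodes include $U$ and a node $z$. The feasible allocations are exactly those in which:*

- *application 1 runs on a set $A\subseteq U$ with $|A|\le R$;*
- *application 2 runs nowhere or on $z$ alone, and in the latter case $A$ is independent in the graph.*

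PROOF. The routing tree has two branches.

In the first branch, the root has a child $c'$, which has a child $c$. Each $u\in U$ has a private path to $c$, containing one relay $[u,v]$ for every neighbor $v$ of $u$. The nodes $c$ and $c'$ interfere with each other.

The second branch is a path from $z$ to the root. For each edge $uv$ it contains a node $j_{uv}$ and its parent $j'_{uv}$. The node $j_{uv}$ interferes, in both directions, with $j'_{uv}$, $[u,v]$ and $[v,u]$. There is no other interference.

Let $C=2R+1$. Application 1 needs bandwidth $1$, and application 2 needs bandwidth $R$. All memory limits are $1$. The items $(1,u)$ with $u\in U$ and the item $(2,z)$ need memory $1$, and all other items need memory $2$.

Let $\chi\in\{0,1\}$ indicate whether $(2,z)$ is chosen. The constraints at $c$ and $c'$ read $2|A|\le2R+1$, that is, $|A|\le R$. The constraint at $j_{uv}$ reads

$$2R\chi+|A\cap\{u,v\}|\le2R+1.$$

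It fails exactly when $\chi=1$ and $u,v\in A$. When $|A|\le R$, the remaining constraints hold: the root and the nodes $j'_{uv}$ use bandwidth at most $2R$, and all other nodes use at most $R+1$. □

**THEOREM 3.** *Fix $\eta>0$. Consider $P_1$ with two applications, symmetric interference and $\Delta\le3$. It is NP-hard to achieve ratio*

*(a) $\frac{e-1}{2e-1}+\eta$ for monotone submodular QoM functions computable in polynomial time;*

*(b) $\frac12+\eta$ for monotone submodular variance reduction functions (1) with positive definite kernels.*

PROOF. (a) Fix a small $\xi>0$. From one SAT formula, construct both an instance of Fact 2 and a graph $G$ of Fact 3 with $\nu\ge(\ell/\xi)^3$. The two are both YES instances or both NO instances.

Put $q=\lceil\nu^{2/3}\rceil$ and $R=rq$. Apply Lemma 8 to the disjoint union of $\ell$ copies of $G$, with vertex sets $U_1,\dots,U_\ell$. Define

$$x_i(A)=\min\Big\{1,\frac{|A\cap U_i|}{q}\Big\},\qquad\Phi(x)=\frac1{|\Omega|}\sum_{\omega\in\Omega}\Big(1-\prod_{i:\,\omega\in D_i}(1-x_i)\Big).$$

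Let $Q_1(A)=\Phi(x(A))$ and $w_1=1$. Let $Q_2(A)=|A|$, with a rational weight $w_2\in[\gamma,\gamma+\xi]$.

Adding a node of $U_i$ to $A$ raises $Q_1$ by the increase in $x_i$ times $\partial_i\Phi(x(A))$. Both factors are nonnegative, and neither increases as $A$ grows. Thus $Q_1$ is monotone and submodular.

In the YES case, take an independent set of size $q$ in each of the $r$ copies that correspond to a cover, and also take $(2,z)$. This allocation is feasible and has value at least $1+\gamma$.

In the NO case, consider any feasible allocation.

- If it omits $(2,z)$, we use $\sum_ix_i(A)\le R/q=r$. Pipage rounding [1] turns any such vector into a 0–1 vector with at most $r$ ones, without decreasing $\Phi$. The value is therefore at most $\gamma+\xi$.
- If it contains $(2,z)$, then $A$ is independent. Hence $x_i(A)\le\nu^{-1/3}\le\xi/\ell$ for each $i$, and $Q_1(A)\le\sum_ix_i(A)\le\xi$. The value is at most $\gamma+2\xi$.

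Any ratio above $(\gamma+2\xi)/(1+\gamma)$ therefore decides the formula. Taking $\xi\le\eta/2$ proves (a).

(b) Apply Lemma 8 to the graph of Fact 3, with $R=\lceil\nu^{2/3}\rceil$. Attach leaves that can host no application to the root until $n\ge\nu^2$. Put $s=\lceil\sqrt\nu\rceil$.

Application 1 has kernel $J+sI$, where $J$ is the all-ones matrix. For a set $A$ of size $i$, formula (1) gives

$$Q_1(A)=i(1+s)+\frac{(n-i)i}{i+s}=si+(n+s)\frac{i}{i+s}.$$

This is increasing and concave in $i$, so $Q_1$ is monotone and submodular. With $w_1=1/(n+s)$, we have $w_1Q_1(A)=i/(i+s)+o(1)$ uniformly for $i\le\nu$, as $\nu\to\infty$. Application 2 has kernel $I$ and weight $1$, so $Q_2(A)=|A|$.

In the YES case, an independent set of size $R$ together with $(2,z)$ has value $2-o(1)$. In the NO case, an allocation without $(2,z)$ has value at most $1+o(1)$. An allocation with $(2,z)$ has $i\le\nu^{1/3}$, so its value is also at most $1+o(1)$. Taking $\nu$ large proves (b). □

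### 6.2 Varying the Interference

Neither of the two parameters in Theorem 1 can be dropped from the condition for polynomial time.

**THEOREM 4.** *Consider $P_1$ with one application and $Q(A)=|A|$.*

*(a) On networks with $d\le6$, achieving any positive constant ratio is NP-hard.*

*(b) For each fixed integer $c\ge2$, no deterministic polynomial-time algorithm has ratio above $1/c$ on networks with $\kappa\le c$, unless* FPT $=$ W[1]. *A randomized one would give a randomized fixed-parameter algorithm for Clique.*

PROOF. Take a graph $G$ and integers $s,c\ge1$, and let $C=sc$. Create a *source* $(i,u)$ for each index $i\in\{1,\dots,C\}$ and each vertex $u$. Two distinct sources *conflict* unless their indices differ and their vertices are adjacent.

Each source is the lowest node of a private path of $c$ nodes attached to the root. The application needs bandwidth $1$, and memory confines it to the sources.

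For each conflicting pair and each set of $s-1$ indices, let $W$ consist of the pair and all sources with one of these indices. Attach a leaf to the root whose interferers are all nodes on the private paths of $W$. Its constraint is $|A\cap W|\le s$. The constraint at the root is $|A|\le C$, and the other constraints always hold. The network has $\kappa\le c$.

A clique of size $C$ gives a conflict-free set of $C$ sources. This set meets each $W$ in at most $(s-1)+1$ sources, so it is feasible.

Conversely, a feasible set $A$ with $|A|>s$ is conflict-free. Otherwise, a conflicting pair and $s-1$ further members of $A$ would lie in one set $W$. Thus $\mathbf{Opt}$ is at most the larger of $s$ and the clique number of $G$.

For (a), let $G$ be the complement of the graph in Fact 3, with $s=1$ and $c=\lceil\nu^{2/3}\rceil$. The network has polynomial size, and the gap is at least $\nu^{1/3}$. Every level set is a union of at most three subtrees, so $d\le6$ by the argument in Lemma 1(a).

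For (b), take an instance of Fact 4 with gap $2c$ and parameter $k\ge c$. Put $s=\lfloor k/c\rfloor\ge k/(2c)$. Then $\mathbf{Opt}=sc$ in the first case and $\mathbf{Opt}\le s$ in the second. The network has size $2^k\,\mathrm{poly}(k,|G|)$, so the reduction runs in fixed-parameter time. □

## 7. CONCLUSION

For monotone submodular QoM and any fixed bound $\Delta\ge3$ on the number of interferers, the polynomial-time approximation threshold of multi-application allocation is $\frac{e-1}{2e-1}$, unless NP $=$ RP. The algorithm improves the ratio $1/3$ of [21] and removes the number of nodes from the exponent of the running time. Slightly more capacity, or small bandwidth demands, raise the attainable ratio to $1-1/e-\eta$.

The exponent of Step 1 is a large constant, so we make no claim of practical speed. For submodular variance reduction objectives specifically, our results place the threshold between $\frac{e-1}{2e-1}$ and $1/2$, and its exact value remains open.
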